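\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\capa}{cap}

\title{Value-at-Risk and Expected Shortfall at all horizons:\\
how far the log-optimal portfolio can be beaten}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the downside risk of an arbitrary adapted strategy with positive wealth to that of the log-optimal portfolio. The market is of Black--Scholes type with deterministic coefficients, and time is measured by the accumulated squared Sharpe ratio, assumed unbounded. As the horizon tends to infinity outside a thin set, every quantile and every lower tail mean of wealth, divided by that of the log-optimal portfolio, tends to $e^{-D}$, where $D$ is the total loss of expected logarithmic utility. Thin sets are described by a Wiener test and have density zero. They are exactly the sets along which a given log-optimal quantile can be beaten for ever.

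We also find the capital needed for an arbitrary floor on a quantile or a tail mean at all dates, up to constants depending only on the level $\alpha$. The best factor by which one strategy can raise the $\alpha$-quantile at all dates of $[1,T]$ is $1+(\Lambda_\alpha+o(1))/\ln T$, with an explicit constant, and $\Lambda_{1/2}=8\ln2$. The limit $e^{-D}$ persists when the logarithm of the num\'eraire portfolio is a non-lattice random walk or L\'evy process with finite variance. It can fail in the lattice case.
\end{abstract}

\section{Introduction}

Logarithmic utility has a special place in portfolio theory. Its maximizer $X^*$, the log-optimal or Kelly portfolio, does not depend on the horizon, and $X/X^*$ is a supermartingale for every nonnegative wealth process $X$ (see Kelly \cite{Ke}, Breiman \cite{Br}, Karatzas and Kardaras \cite{KK}). Risk, however, is usually reported through the Value-at-Risk (VaR) or the Expected Shortfall (ES). These depend only on the law of wealth at a given date, and the supermartingale property does not order them.

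Kl\"uppelberg and Pergamenchtchikov \cite{KP} maximize logarithmic utility under a bound on VaR or ES imposed at every date of the investment period. They use deterministic strategies, for which wealth is lognormal, and conclude that the log-optimal position should be scaled down. Chouaf and Pergamenchtchikov \cite{CP} admit random strategies, but work with a modified, random quantile. Adapted strategies under the usual constraints were studied for one date by Basak and Shapiro \cite{BS}, and for finitely many dates in \cite{BBC,CNS,JKT}.

The object constrained in \cite{KP} is the whole curve $t\mapsto{\rm VaR}_t$. This raises a question which comes before any optimization. Which curves can a single adapted strategy produce, and can such a curve be better than that of the log-optimal portfolio?

For one date $T$ the answer is known. The best claim is a digital option (Browne \cite{Bro}, F\"ollmer and Leukert \cite{FL}), and its quantile exceeds that of $X^*_T$ by a factor of order $\sqrt T$. The familiar statement that the Kelly portfolio maximizes the median is thus false at a fixed horizon when all strategies compete. Ethier \cite{Et} establishes it among constant proportions. Long \cite{Lo} treats quantiles of a repeated fixed wager and recovers the Kelly value on the scale of exponential growth rates. He, Jiang and Kou \cite{HJK} replace optimality by an equilibrium notion and classify the affine equilibria.

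We answer the question for all adapted strategies with positive wealth. The market has deterministic coefficients, and time is the accumulated squared Sharpe ratio, assumed unbounded. There are three main results.

\begin{enumerate}
\item Let $D\in[0,\infty]$ be the expected logarithmic utility which a strategy loses against $X^*$ over $[0,\infty)$. Outside a thin set of horizons, its quantiles and lower tail means, divided by those of $X^*$, converge to $e^{-D}$ (Theorem \ref{T1}). Neither the limit nor the thin set depends on the confidence level.
\item The least capital which keeps a quantile or a tail mean above a prescribed function at all dates is comparable to a deterministic capacity. The constants depend only on the confidence level, and a static ladder of digital options attains this order (Theorem \ref{T2}). It follows that the exceptional sets in the first result are sharp.
\item On $[1,T]$ one strategy can improve a given log-optimal quantile at all dates at once. The best relative improvement is asymptotic to $\Lambda_\alpha/\ln T$ with an explicit $\Lambda_\alpha$ (Theorem \ref{T3}). For the median it is asymptotic to $8/\log_2T$.
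\end{enumerate}

The first result needs only a local limit theorem and a concentration bound for $\ln X^*$. It therefore also holds in many incomplete markets (Theorem \ref{T4}). In words, it says that
\emph{every departure from the log-optimal portfolio, including one made to reduce risk at short horizons, increases both VaR and ES at almost all long horizons, and logarithmic utility gives the exact price.}

Several ingredients have antecedents. The first-order response of a quantile to a perturbation is a conditional mean \cite{GLS}. Suitable independent noise turns an inequality between means into stochastic dominance \cite{PST}. In our problem the perturbation $\ln(X/X^*)$ is neither small nor independent of the noise $\ln X^*$, because the investor chooses it while watching the noise. The main task is to show that this dependence can matter only at few dates. Our kernel is a Martin kernel as in \cite{BPP}, the form of Theorem \ref{T1} follows the fine limit theorems of potential theory \cite{Do}, and the backward construction of an option ladder comes from static replication \cite{DEK}.

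Section \ref{S2} introduces the model, the risk measures and the capacity. Section \ref{S3} states the results, and Section \ref{S4} proves them. Some technical facts are proved in the Appendix.

\section{Formulating the problem}\label{S2}

\subsection{The model and first results}

We use the market of \cite{KP} on the half-line. There are a bond with interest rate $r_t$ and $d$ stocks with appreciation rates $\mu_t$ and invertible volatility matrix $\sigma_t$. These coefficients are deterministic. The filtration $(\cF_t)$ is the augmented filtration of the driving $d$-dimensional Brownian motion $W$. Put
\[
R_t=\int_0^tr_s\dd s,\qquad
\theta_t=\sigma_t^{-1}\big(\mu_t-r_t(1,\dots,1)'\big),\qquad
\|\theta\|_t^2=\int_0^t|\theta_s|^2\dd s .
\]
We assume that $R_t$ and $\|\theta\|_t$ are finite, that $\theta_t\ne0$, and that $\|\theta\|_t\to\infty$. We then take $\|\theta\|_t^2$ as the time variable. After this deterministic time change
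\[
|\theta_t|=1,\qquad\text{and}\qquad B_t=\int_0^t\theta_s'\dd W_s
\quad\text{is a standard Brownian motion.}
\]
All statements about this model refer to this clock. For constant coefficients it only changes the unit of time.

\begin{definition}
A \emph{control} is a progressively measurable process $\nu=(y_t,v_t)_{t\ge0}$ with values in $\R^d\times[0,\infty)$ such that $\int_0^t(|y_s|^2+v_s)\dd s<\infty$ a.s.\ for all $t$. With initial capital $x>0$ it produces the wealth $xX^\nu$, where
\[
\mathrm dX^\nu_t=X^\nu_t(r_t+y_t'\theta_t-v_t)\dd t+X_t^\nu y_t'\dd W_t,\qquad X_0^\nu=1 .
\]
\end{definition}

Here $v$ is the consumption rate and $y=\sigma'\pi$, where $\pi$ holds the fractions of wealth in the stocks. The log-optimal control is $(\theta,0)$, with wealth $X_t^*=\exp(R_t+t/2+B_t)$. For $\eta=y-\theta$, It\^o's formula gives
\begin{equation}\label{M}
M_t^\nu:=\frac{X_t^\nu}{X_t^*}
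=\exp\Big(\int_0^t\eta_s'\dd W_s-\int_0^t\big(\tfrac12|\eta_s|^2+v_s\big)\dd s\Big).
\end{equation}
Thus $M^\nu$ is a positive supermartingale and has a limit $M^\nu_\infty\ge0$. Conversely, by martingale representation, every positive martingale starting at $1$ equals $M^\nu$ for some control with $v=0$.

The total loss of logarithmic utility is
\begin{equation}\label{D}
D(\nu):=\E\int_0^\infty\big(\tfrac12|y_t-\theta_t|^2+v_t\big)\dd t
=-\E\ln M_\infty^\nu\ \in[0,\infty].
\end{equation}
The second equality is checked after Lemma \ref{Lsup}. Clearly $D(\nu)=0$ only if $X^\nu=X^*$.

\subsection{Risk measures}

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $q_\alpha=\Phi^{-1}(\alpha)$.

\begin{definition}
For $0<\alpha<1$ the \emph{quantile} and the \emph{lower tail mean} of wealth are
\[
Q_t(\nu,\alpha)=\inf\{z:\P(X_t^\nu\le z)\ge\alpha\},\qquad
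m_t(\nu,\alpha)=\frac1\alpha\int_0^\alpha Q_t(\nu,u)\dd u .
\]
For $X^*$ we denote them by $Q_t^*(\alpha)$ and $m_t^*(\alpha)$. As in \cite{EKK,KP},
\[
{\rm VaR}_t=x\big(e^{R_t}-Q_t(\nu,\alpha)\big),\qquad
{\rm ES}_t=x\big(e^{R_t}-m_t(\nu,\alpha)\big).
\]
\end{definition}

For continuous laws $m_t=\E(X_t^\nu\mid X^\nu_t\le Q_t)$, which is the definition in \cite{KP}. Larger values of $Q_t$ and $m_t$ mean smaller risk. For $t>0$ we have
\begin{equation}\label{XQ}
X_t^\nu=Q_t^*(\alpha)\,M_t^\nu\,e^{B_t-q_\alpha\sqrt t}.
\end{equation}

\subsection{Thin sets of horizons}

For a finite positive measure $w$ with total mass $|w|$ define
\[
k(s,t)=\sqrt{\frac{1+t}{1+t-s}}\quad(0<s\le t),\qquad
Uw(s)=\int_{t\ge s}k(s,t)\,w(\mathrm dt).
\]

\begin{definition}
Let $f:(0,\infty)\to[0,\infty)$ be any function. A finitely supported measure $w=\sum w_t\delta_t$ on $(0,\infty)$ is \emph{admissible} for $f$ if $Uw\le f$ on the support of $w$. Put
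\[
\capa(f)=\sup\{|w|:\ w\text{ is admissible for }f\},\qquad \capa(E)=\capa(\1_E).
\]
A set $E\subset(0,\infty)$ is \emph{thin} if it satisfies the Wiener test
\[
\sum_{n\ge0}\capa\big(E\cap(2^n,2^{n+1}]\big)<\infty .
\]
\end{definition}

The following lemma is proved in Section \ref{A1}.

\begin{lemma}\label{Lcap}
\begin{enumerate}
\item[(i)] The capacity is monotone and positively homogeneous. If the sets $\{f_j>0\}$ are disjoint, then $\capa(\sum f_j)\le\sum\capa(f_j)$. Moreover, $\capa(E)\le1$ and $\capa(\{t\})=(1+t)^{-1/2}$.
\item[(ii)] $E$ is thin if and only if $\capa(E\cap[T,\infty))\to0$ as $T\to\infty$.
\item[(iii)] A thin set has density zero: $E\cap(0,T]$ can be covered by $o(T)$ intervals of length one.
\item[(iv)] For $p>0$ the set $\{n^p:n\ge1\}$ is thin if and only if $p>2$.
\end{enumerate}
\end{lemma}

\section{Risk at all horizons: main results}\label{S3}

\subsection{Long horizons}\label{S31}

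\begin{theorem}\label{T1}
For every control $\nu$ there is a thin set $E_\nu$ such that, as $t\to\infty$ outside $E_\nu$,
\begin{equation}\label{lim}
\frac{Q_t(\nu,\alpha)}{Q_t^*(\alpha)}\longrightarrow e^{-D(\nu)}
\qquad\text{and}\qquad
\frac{m_t(\nu,\alpha)}{m_t^*(\alpha)}\longrightarrow e^{-D(\nu)},
\end{equation}
uniformly for $\alpha$ in compact subsets of $(0,1)$.
\end{theorem}

The limit is a constant not larger than one, although the pathwise limit $M^\nu_\infty$ is random and may exceed one with probability close to one.

Under any side constraint, maximizing the long-run quantile or tail mean in the sense of \eqref{lim} is therefore the same problem as minimizing $D$. We apply this to the risk bound of \cite{KP}.

\begin{corollary}\label{Cdet}
Let $0<\alpha<1/2$ and $0<\zeta<1$. Consider the bound ${\rm VaR}_t\le\zeta xe^{R_t}$ for all $t$, or the same bound for ${\rm ES}_t$. For every deterministic control obeying either bound,
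\[
e^{-D(\nu)}\le\exp\Big(-\tfrac12\big(|q_\alpha|-\sqrt{-2\ln(1-\zeta)}\,\big)_+^2\Big).
\]
For fixed $\zeta$ the right side is $\alpha^{1+o(1)}$ as $\alpha\to0$. In contrast, the wealth $X^\nu_t=(1-\zeta)e^{R_t}+\zeta X_t^*$ obeys both bounds for every $\alpha$ and has $e^{-D(\nu)}=\zeta$.
\end{corollary}

\subsection{The capital needed for a uniform risk bound}\label{S32}

We write a floor as a multiple $f(t)\ge0$ of the log-optimal value. No regularity is required of $f$, and $f(t)=0$ means that the date $t$ is not monitored. With $\inf\emptyset=\infty$, define
\begin{align*}
x_{\rm VaR}(f)&=\inf\{x>0:\text{ for some }\nu,\ \ xQ_t(\nu,\alpha)\ge f(t)Q_t^*(\alpha)\text{ for all }t>0\},\\
x_{\rm ES}(f)&=\inf\{x>0:\text{ for some }\nu,\ \ xm_t(\nu,\alpha)\ge f(t)m_t^*(\alpha)\text{ for all }t>0\}.
\end{align*}

\begin{theorem}\label{T2}
For every $0<\alpha<1$ there are constants $0<c_\alpha\le C_\alpha<\infty$ such that, for every $f:(0,\infty)\to[0,\infty)$,
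\[
c_\alpha\capa(f)\le x_{\rm VaR}(f)\le C_\alpha\capa(f),\qquad
c_\alpha\capa(f)\le x_{\rm ES}(f)\le C_\alpha\capa(f).
\]
In particular, a floor can be financed if and only if $\capa(f)<\infty$. One strategy gives both upper bounds. At time $0$ it buys $X^*$ and digital options on the events $\{B_t\ge q_\alpha\sqrt t-1\}$, and it reinvests their payoffs in $X^*$.
\end{theorem}

Theorems \ref{T1} and \ref{T2} together give a dichotomy for every schedule of reporting dates.

\begin{corollary}\label{Cdich}
Let $0<\alpha<1$ and let $E\subset(0,\infty)$ be unbounded.
\begin{enumerate}
\item[(a)] If $E$ is not thin, then every control with $X^\nu\ne X^*$ has strictly larger VaR and strictly larger ES than $X^*$ at arbitrarily late dates of $E$.
\item[(b)] If $E$ is thin, then for some control both ratios in \eqref{lim} tend to infinity along $E$.
\end{enumerate}
\end{corollary}

For example, the log-optimal portfolio cannot be beaten at all late dates $n^2$. It can be beaten by an unbounded factor along the dates $n^{2+\varepsilon}$.

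\subsection{Value-at-Risk on a bounded interval}\label{S33}

We next determine how quickly the room for improvement disappears. Put
\[
\Gamma_\alpha(T)=\sup_\nu\ \inf_{1\le t\le T}\ \ln\frac{Q_t(\nu,\alpha)}{Q_t^*(\alpha)},
\]
and define
\begin{equation}\label{gamma}
\gamma(u)=\frac{2\big(\Phi(u)-\1_{\{u>q_\alpha\}}\big)}{\varphi(u)},\qquad
\Lambda_\alpha=2\int_\R\gamma^2(u)\varphi(u)\dd u .
\end{equation}
The function $\gamma$ is bounded, and it is continuous except at $q_\alpha$.

\begin{theorem}\label{T3}
For every $0<\alpha<1$,
\[
\lim_{T\to\infty}\Gamma_\alpha(T)\,\ln T=\Lambda_\alpha .
\]
For the median, $\Lambda_{1/2}=8\ln2$.
\end{theorem}

The nearly optimal controls in the proof are smoothed versions of
\[
y_t=\theta_t\Big(1+\frac{2\,\gamma(B_t/\sqrt t)}{\sqrt t\,\big((1+\varepsilon)\ln T-\ln t\big)}\Big).
\]
As in \cite{KP}, the log-optimal position is multiplied by a coefficient. Here the coefficient is random. It exceeds one when $X_t^*$ is below its quantile, and it is less than one when $X_t^*$ is above it.

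\subsection{Other markets}\label{S34}

Now let time run through $[0,\infty)$ or $\{0,1,2,\dots\}$, on any filtered space satisfying the usual conditions. Let $X^*=e^Z$ be adapted. We consider processes $X=MX^*$, where $M$ is a nonnegative c\`adl\`ag supermartingale with $M_0=1$. If $X^*$ is a num\'eraire portfolio, then by definition every nonnegative wealth process with the same initial capital has this form. We use two conditions.
\begin{itemize}
\item[(L1)] There is $c_0$ such that $\P(z\le Z_t\le z+1\mid\cF_s)\le c_0(1+t-s)^{-1/2}$ for all $z\in\R$ and $s\le t$.
\item[(L2)] There are $\varsigma>0$ and numbers $a_t$ such that for all $s$, $A\in\cF_s$ and $\delta>0$,
\[
\lim_{t\to\infty}\sup_z\Big|\varsigma\sqrt t\;\P(A,\ z<Z_t\le z+\delta)
-\delta\,\P(A)\,\varphi\Big(\frac{z-a_t}{\varsigma\sqrt t}\Big)\Big|=0 .
\]
\end{itemize}

\begin{theorem}\label{T4}
Under (L1) and (L2), the conclusion of Theorem \ref{T1} holds for every such $X$, with $D=-\E\ln M_\infty\in[0,\infty]$.
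\end{theorem}

\begin{proposition}\label{PL}
Conditions (L1) and (L2) hold in the following cases.
\begin{enumerate}
\item[(a)] Up to a deterministic function of time, $Z$ is a random walk or L\'evy process with respect to $(\cF_t)$, and its increment over one unit of time has finite variance and is not concentrated on a set $a+h\mathbb Z$.
\item[(b)] $Z_t=\int_0^t(r_s+|\theta_s|^2/2)\dd s+\int_0^t\theta_s'\dd W_s$, where $r$ and $\theta$ are functions of an irreducible finite Markov chain independent of $W$, $\theta$ vanishes in no state, and $(\cF_t)$ is generated by $W$ and the chain.
\end{enumerate}
\end{proposition}

The non-lattice assumption cannot be dropped.

\begin{proposition}\label{Pcoin}
Consider repeated bets at even odds which are won with probability $3/5$. There are $\varepsilon>0$ and a strategy with positive wealth whose median is at least $1+\varepsilon$ times that of the Kelly strategy at all sufficiently large times.
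\end{proposition}

\subsection{Conclusion}

At one date, quantile criteria and logarithmic utility lead to very different portfolios. If one strategy has to serve a set of horizons which is not thin, then in the long run both criteria select the log-optimal portfolio, at every fixed confidence level.

This statement is asymptotic. By Theorem \ref{T3}, the possible uniform gain on a bounded interval decreases only logarithmically with its length. We make no claim for confidence levels tending to zero with the horizon, and Theorem \ref{T3} is proved for VaR only.

\section{Auxiliary results and proofs}\label{S4}

We begin with two lemmas in the setting of Section \ref{S34}. Put $\xi_t=\ln M_t$ and $\xi^*=\sup_t|\xi_t|$.

\begin{lemma}\label{Lsup}
If $\E\ln M_\infty>-\infty$, then $\E\xi^*<\infty$.
\end{lemma}

\begin{proof}
The maximal inequality gives $\P(\sup_tM_t>e^j)\le e^{-j}$. Let $\tau=\inf\{t:M_t<e^{-j}\}$. On $\{\tau<\infty\}$ we have $\E(M_\infty\mid\cF_\tau)\le e^{-j}$, and hence $\P(M_\infty\le2e^{-j}\mid\cF_\tau)\ge1/2$. Therefore
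\[
\P(\xi^*>j)\le e^{-j}+2\,\P(\ln M_\infty\le\ln2-j),
\]
which is summable in $j$.
\end{proof}

This gives the second equality in \eqref{D}. If $D(\nu)<\infty$, the stochastic integral in \eqref{M} is bounded in $L^2$, and the equality follows. If $\E\ln M^\nu_\infty>-\infty$, localization in \eqref{M} yields $D(\nu)\le\E\xi^*<\infty$.

The next lemma shows that a rare event cannot often coincide with visits of $Z$ to prescribed intervals.

\begin{lemma}\label{Lvisit}
Assume (L1), and let $w$ be admissible for the constant function $1$. For $t$ in the support of $w$, let $J_t$ be an interval of length one and let $G_t\in\cF_t$. Then
\[
\sum_tw_t\sqrt{1+t}\;\P(G_t,\ Z_t\in J_t)\le c_0\,\P\Big(\bigcup_tG_t\Big).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first $t$ in the support for which $G_t$ occurs. Then $G_t\subset\{\tau\le t\}$ and $\{\tau=s\}\in\cF_s$. By (L1) the sum is at most
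\[
\sum_s\sum_{t\ge s}w_t\sqrt{1+t}\;\P(\tau=s,\ Z_t\in J_t)
\le c_0\sum_s\P(\tau=s)\,Uw(s)\le c_0\,\P(\tau<\infty).\qedhere
\]
\end{proof}

\subsection{Results and proofs of Sections \ref{S31} and \ref{S34}}

Propositions \ref{PL} and \ref{Pcoin} are proved in Section \ref{A3}. Theorem \ref{T1} follows from Theorem \ref{T4}, Proposition \ref{PL}(a) and \eqref{D}.

\begin{proof}[Proof of Theorem \ref{T4}]
In Steps 1 and 2 we assume that $D<\infty$.

\emph{Step 1. Replacing $\xi_t$ by a variable known at a fixed time.}
The process $\xi$ converges a.s.\ to a finite limit, and $\E\xi^*<\infty$. For each $n\ge2$ we can therefore choose a time $s_n\ge1$ and an $\cF_{s_n}$-measurable variable $\chi_n$ with finitely many values such that $|\chi_n|\le|\xi_{s_n}|$ and
\[
\E\big[(1+\xi^*)\1_{A_n}\big]\le\frac{2^{-n}}n,\qquad\text{where}\quad
A_n=\Big\{\sup_{t\ge s_n}|\xi_t-\chi_n|>\frac1n\Big\}.
\]
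In particular $\E\chi_n\to-D$. For $t\ge s_n$ put
\[
e_n(t)=\sqrt{1+t}\;\sup_z\P\Big(|\xi_t-\chi_n|>\frac1n,\ \ |Z_t-z|\le|\xi_t|\vee|\chi_n|\Big).
\]
The event in this formula occurs if $Z_t+\xi_t\le z$ and $Z_t+\chi_n>z+1/n$. It also occurs if $Z_t+\xi_t>z$ and $Z_t+\chi_n\le z-1/n$. Hence, for all $z$,
\begin{equation}\label{sand}
\P\Big(Z_t+\chi_n\le z-\frac1n\Big)-\frac{e_n(t)}{\sqrt t}
\le\P(\ln X_t\le z)\le
\P\Big(Z_t+\chi_n\le z+\frac1n\Big)+\frac{e_n(t)}{\sqrt t}.
\end{equation}

Let $E_n=\{t\ge s_n:e_n(t)>1/n\}$, and let $w$ be admissible for $\1_{E_n}$. Choose any numbers $z_t$, and split the event defining $e_n(t)$ according to $j\le|Z_t-z_t|<j+1$, $j\ge0$. For each $j$ this confines $Z_t$ to two unit intervals. We apply Lemma \ref{Lvisit} to each of them, with
\[
G_t=\{|\xi_t-\chi_n|>1/n,\ |\xi_t|\vee|\chi_n|\ge j\}\subset A_n\cap\{\xi^*\ge j\}.
\]
Summing over $j$ and taking the supremum over the $z_t$ gives
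\[
\frac{|w|}n\le\sum_tw_te_n(t)\le2c_0\sum_{j\ge0}\P(A_n,\ \xi^*\ge j)\le2c_0\frac{2^{-n}}n .
\]
Thus $\capa(E_n)\le2c_02^{-n}$.

\emph{Step 2. Quantiles.}
Let $z_t(\alpha)=\ln Q_t^*(\alpha)$. Summing (L2) over unit intervals shows that $(Z_t-a_t)/(\varsigma\sqrt t)$ is asymptotically standard normal. Hence
\begin{equation}\label{clt}
\frac{z_t(\alpha)-a_t}{\varsigma\sqrt t}\to q_\alpha\qquad\text{locally uniformly in }\alpha\in(0,1).
\end{equation}
By (L2) with small $\delta$, the atoms of $Z_t$ are uniformly $o(t^{-1/2})$. So $\P(Z_t\le z_t(\alpha))=\alpha+o(t^{-1/2})$. By monotonicity in $\delta$, (L2) holds uniformly for bounded $\delta$.

We apply (L2) on each of the finitely many events $\{\chi_n=c\}$, to the interval with endpoints $z_t(\alpha)$ and $z_t(\alpha)+a-c$. This gives times $T_n\ge s_n$, increasing to infinity, such that
\[
\Big|\varsigma\sqrt t\,\Big(\P\big(Z_t+\chi_n\le z_t(\alpha)+a\big)-\alpha\Big)
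-\varphi(q_\alpha)(a-\E\chi_n)\Big|\le\frac1n
\]
for $t\ge T_n$, $|a|\le n$ and $1/n\le\alpha\le1-1/n$.

Put $E=\bigcup_n\big(E_n\cap[T_n,T_{n+1})\big)$. Then $\capa(E\cap[T_n,\infty))\le4c_02^{-n}$, so $E$ is thin. For $t\in[T_n,T_{n+1})\setminus E$ we have $e_n(t)\le1/n$. By \eqref{sand}, for every fixed $a$,
\[
\varsigma\sqrt t\,\Big(\P\big(\ln X_t\le z_t(\alpha)+a\big)-\alpha\Big)\longrightarrow\varphi(q_\alpha)(a+D)
\]
as $t\to\infty$ outside $E$, locally uniformly in $\alpha$. Taking $a=-D\pm\varepsilon$ proves the first limit in \eqref{lim}.

\emph{Step 3. The case $D=\infty$.}
For $j\ge2$ let $M^j=(1-1/j)M+1/j$. Then $M\le2M^j$, and the numbers $D_j=-\E\ln M^j_\infty$ are finite and tend to infinity. Let $E^j$ be the thin set which Step 2 gives for $M^j$. Choose $T_j\uparrow\infty$ such that $\capa(E^j\cap[T_j,\infty))\le2^{-j}$, and such that the quantile ratio for $M^j$ is at most $2e^{-D_j}$ whenever $t\ge T_j$, $t\notin E^j$ and $1/j\le\alpha\le1-1/j$. Outside the thin set $\bigcup_j(E^j\cap[T_j,T_{j+1}))$ the quantile ratio for $M$ tends to zero, locally uniformly in $\alpha$.

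\emph{Step 4. Tail means.}
Write $Q_t$ for the quantile function of $X_t$. By \eqref{clt}, $Q_t^*(\alpha/2)/Q_t^*(3\alpha/4)\to0$, and hence $Q_t^*(\alpha/2)=o(m_t^*(\alpha))$. Outside the thin set we also have $Q_t(\alpha/2)=O(Q^*_t(\alpha/2))$. So the levels below $\alpha/2$ contribute $o(m_t^*(\alpha))$ to both tail means. On $[\alpha/2,\alpha]$ the ratio $Q_t/Q_t^*$ tends uniformly to $e^{-D}$. All these estimates are locally uniform in $\alpha$, and the second limit follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cdet}]
Since $m_t\le Q_t$, the ES bound implies the VaR bound. For deterministic $\nu$ the wealth is lognormal, and the VaR bound gives
\[
\ln(1-\zeta)\le\int_0^t(y_s'\theta_s-v_s)\dd s-\tfrac12\|y\|_t^2-|q_\alpha|\,\|y\|_t
\le(\sqrt t-|q_\alpha|)\|y\|_t-\tfrac12\|y\|_t^2 .
\]
At $t=q_\alpha^2$ this yields $\|y\|_t^2\le-2\ln(1-\zeta)$, while $D(\nu)\ge\frac12\|\theta-y\|_t^2\ge\frac12(|q_\alpha|-\|y\|_t)^2$. This proves the inequality. The asymptotics follow from $q_\alpha^2\sim2\ln(1/\alpha)$.

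The last wealth process in the corollary stays above $(1-\zeta)e^{R_t}$, and for it $M_t^\nu=\zeta+(1-\zeta)e^{-t/2-B_t}\to\zeta$.
\end{proof}

\subsection{Results and proofs of Section \ref{S32}}

We use the inequality $\min(1,(2\pi t)^{-1/2})\le2(1+t)^{-1/2}$. It shows that $B$ satisfies (L1) with $c_0=2$.

\begin{proof}[Proof of the lower bounds in Theorem \ref{T2}]
Suppose that $x$ and $\nu$ satisfy one of the two constraints. Write $M=M^\nu$, and let $w$ be admissible for $f$. Sums over $s$ and $t$ below run over the support of $w$, where $f>0$.

For each $t$ there is $u_t\in[\alpha/2,\alpha]$ with $2xQ_t(\nu,u_t)\ge f(t)Q_t^*(u_t)$. For VaR we take $u_t=\alpha$. For ES this follows from the monotonicity of quantiles, since
\[
2x\int_{\alpha/2}^\alpha Q_t(\nu,u)\dd u\ge x\alpha\,m_t(\nu,\alpha)\ge f(t)\int_{\alpha/2}^\alpha Q_t^*(u)\dd u .
\]
Put $b_t=q_{u_t}\sqrt t$. By \eqref{XQ}, the event $\{2xM_te^{B_t-b_t}\ge f(t)\}$ has probability at least $1-u_t$. Also
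\[
\P(B_t\le b_t+1)\ge u_t+\frac{c_1}{\sqrt{1+t}},\qquad c_1=\min_{[q_{\alpha/2},\,q_\alpha+1]}\varphi .
\]
So these two events intersect with probability at least $c_1(1+t)^{-1/2}$. For $j\ge0$ define
\[
A^j_t=w_t\sqrt{1+t}\;\1_{\{-j<B_t-b_t\le1-j\}}.
\]
Multiplying by $w_t\sqrt{1+t}$ and summing, we obtain
\begin{equation}\label{bands}
c_1|w|\le\sum_{j\ge0}\E\sum_tA_t^j\,\1_{\{2xe^{1-j}M_t\ge f(t)\}}.
\end{equation}

Fix $j$ and put $K_t=\sum_{s\le t}A_s^j/f(s)$. For any $L>0$,
\begin{equation}\label{split}
A^j_t\,\1_{\{2xe^{1-j}M_t\ge f(t)\}}
\le\frac{A_t^jK_t}L+2xe^{1-j}M_t\,\frac{A_t^j}{f(t)}\,\1_{\{K_t\le L\}}.
\end{equation}
By (L1), $\E A^j_s\le2w_s$ and $\E(\sum_{t\ge s}A_t^j\mid\cF_s)\le2Uw(s)\le2f(s)$. Therefore
\[
\E\sum_tA_t^jK_t=\E\sum_s\frac{A_s^j}{f(s)}\sum_{t\ge s}A_t^j\le4|w| .
\]
For the other term let $\tau(l)$ be the first $t$ with $K_t>l$. This is a stopping time, and the jump of $K$ at $t$ equals the length of $\{l\ge0:\tau(l)=t\}$. By optional stopping,
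\[
\E\sum_tM_t\frac{A_t^j}{f(t)}\1_{\{K_t\le L\}}
\le\int_0^L\E\big[M_{\tau(l)}\1_{\{\tau(l)<\infty\}}\big]\dd l\le L .
\]
Now take $L=16\cdot2^j/c_1$ in \eqref{split} and insert the result in \eqref{bands}:
\[
c_1|w|\le\frac{c_1}2|w|+\frac{32e\,x}{c_1}\sum_{j\ge0}\Big(\frac2e\Big)^j .
\]
Hence $x\ge c_\alpha|w|$. It remains to take the supremum over $w$.
\end{proof}

For the upper bounds we need a measure whose potential lies above $f$. We set $k(s,\infty)=1$.

\begin{lemma}\label{Lladder}
If $\capa(f)<\infty$, there is a measure $w$ on $(0,\infty]$ with $|w|\le\capa(f)$ and $Uw(s)\ge f(s)$ for all $s>0$.
\end{lemma}

\begin{proof}
Given $s_1<\dots<s_n$, define for $i=n,n-1,\dots,1$
\[
w_{s_i}=\frac1{k(s_i,s_i)}\Big(f(s_i)-\sum_{j>i}k(s_i,s_j)w_{s_j}\Big)_+ .
\]
Then $Uw\ge f$ at all $s_i$, with equality on the support of $w$. Thus $w$ is admissible and $|w|\le\capa(f)$.

The measures on $[0,\infty]$ with mass at most $\capa(f)$ form a weakly compact set. For fixed $s$ the function $t\mapsto k(s,t)\1_{\{t\ge s\}}$ is bounded and upper semicontinuous, so the subset where $Uw(s)\ge f(s)$ is closed. We have shown that any finitely many of these subsets intersect. Hence all of them do. Mass at $0$ can be discarded.
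\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T2}]
Assume $\capa(f)<\infty$ and take $w$ from Lemma \ref{Lladder}. Let $b_t=q_\alpha\sqrt t$ and $\varepsilon>0$, and define the positive martingale
\[
\Pi_s=\varepsilon+w(\{\infty\})+\E\Big(\int_{(0,\infty)}\sqrt{1+t}\;e^{b_t-B_t}\1_{\{B_t\ge b_t-1\}}\,w(\mathrm dt)\ \Big|\ \cF_s\Big).
\]
Then $\Pi X^*=xX^\nu$ for $x=\Pi_0$ and some control $\nu$. Since $X_t^*e^{b_t-B_t}=Q_t^*(\alpha)$ is deterministic, this is the portfolio described in the theorem. We have
\[
\E\, e^{b_t-B_t}\1_{\{B_t\ge b_t-1\}}\le e\min(1,(2\pi t)^{-1/2}),
\]
and so $x\le\varepsilon+2e\capa(f)$.

Let $c_2=\varphi(|q_\alpha|+1)$ and $0<s\le t$. Put $\Delta=(B_t-B_s)-(b_t-b_s)$. Since $|b_t-b_s|\le|q_\alpha|\sqrt{t-s}$, we have $\P(0\le\Delta\le1)\ge c_2(1+t-s)^{-1/2}$. On the event $\{B_s\ge b_s-1\}$ it follows that
\[
e^{B_s-b_s}\,\E\big(e^{b_t-B_t}\1_{\{B_t\ge b_t-1\}}\mid\cF_s\big)
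\ge\E\,e^{-\Delta}\1_{\{\Delta\ge0\}}\ge\frac{c_2}{e\sqrt{1+t-s}} .
\]
By \eqref{XQ}, a.s.\ on this event,
\[
xX_s^\nu\ge\frac{c_2}e\,Uw(s)\,Q_s^*(\alpha)\ge\frac{c_2}e\,f(s)\,Q_s^*(\alpha).
\]
The complementary event has probability at most $\alpha-c_2(1+s)^{-1/2}$. Hence
\[
xQ_s(\nu,\alpha)\ge\frac{c_2}ef(s)Q_s^*(\alpha),\qquad
x\alpha\,m_s(\nu,\alpha)\ge\frac{c_2^2}{e\sqrt{1+s}}f(s)Q_s^*(\alpha).
\]
On the other hand,
\[
\alpha\,m_s^*(\alpha)=Q_s^*(\alpha)\,\E\, e^{B_s-b_s}\1_{\{B_s\le b_s\}}\le\frac{2Q_s^*(\alpha)}{\sqrt{1+s}}.
\]
So the capital $2ex/c_2^2$ meets both constraints. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cdich}]
If $E$ is not thin, then $E\setminus E_\nu$ is unbounded, and (a) follows from Theorem \ref{T1} and $D(\nu)>0$.

If $E$ is thin, choose $T_n\uparrow\infty$ with $\capa(E\cap[T_n,\infty))\le4^{-n}$. Let $f=2^n$ on $E\cap[T_n,T_{n+1})$ and $f=0$ elsewhere. Then $\capa(f)<\infty$ by Lemma \ref{Lcap}(i), and the strategy of Theorem \ref{T2} proves (b).
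\end{proof}

\subsection{Results and proofs of Section \ref{S33}}

In this subsection $N=\ln T$, $q=q_\alpha$ and $b_t=q\sqrt t$. In logarithmic time, $Y_s=e^{-s/2}B_{e^s}$, $s\in\R$, is a stationary Ornstein--Uhlenbeck process. Its generator is $\cL F(u)=\frac12F''(u)-\frac12uF'(u)$, and we denote its semigroup by $(P_\tau)$. For $\tau>0$ and $\rho=e^{-\tau/2}$ put
\[
p_\tau(u)=\frac1{\varphi(q)\sqrt{1-\rho^2}}\;\varphi\Big(\frac{q-\rho u}{\sqrt{1-\rho^2}}\Big).
\]
This is the transition density from $u$ to $q$, divided by $\varphi(q)$. The following lemma and the value of $\Lambda_{1/2}$ are established in Section \ref{A2}.

\begin{lemma}\label{LOU}
We have $\int_0^\infty\tau\sup_u|p_\tau'(u)|\dd\tau<\infty$. For $u\ne q$,
\[
\int_0^\infty p_\tau'(u)\dd\tau=\gamma(u),
\]
and this integral converges absolutely and locally uniformly on $\R\setminus\{q\}$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{T3}]
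Suppose that $Q_t(\nu,\alpha)\ge e^gQ_t^*(\alpha)$ on $[1,T]$. We show that $g\le(\Lambda_\alpha+o(1))/N$. It suffices to consider $2N^{-2}<g\le1$. All constants and $o(1)$ terms below are independent of $\nu$ and $g$.

\emph{Step 1. Regularization.}
The process $(M^\nu+N^{-2})/(1+N^{-2})$ again has the form \eqref{M}. We denote its coefficients by $\eta,v$ and its logarithm by $\xi$. Then
\[
\xi\ge\ln M^\nu-N^{-2},\qquad\xi\ge-\ln(1+N^2),\qquad\E\sup_t\xi_t^2\le C\ln^2N,
\]
where the last bound uses the maximal inequality. Let $\vartheta$ be independent of $W$, with a smooth density supported in $[N^{-2},2N^{-2}]$. Put $S_t=B_t+\xi_t-g+\vartheta$. By \eqref{XQ},
\begin{equation}\label{constr}
\P(S_t<b_t)\le\alpha,\qquad1\le t\le T .
\end{equation}

\emph{Step 2. A test function.}
Let $t_0=N^4$. Put $\kappa(s)=2(N-s)/N^2$ for $\ln t_0\le s\le N$, and $\kappa(s)=0$ otherwise. Define
\[
\omega(t)=\frac{\kappa(\ln t)}{\varphi(q)\sqrt t},\qquad
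H(t,z)=\int_t^T\omega(t')\,\Phi\Big(\frac{b_{t'}-z}{\sqrt{t'-t}}\Big)\dd t',\qquad h=-H_z\ge0 .
\]
Thus $H(0,0)=\alpha\int_0^T\omega$, $H(T,\cdot)=0$, and $H_t+\frac12H_{zz}=-\omega(t)\1_{\{z<b_t\}}$ in the sense of distributions. The function $h$ is continuous in $z$.

For $t=e^s$ and $z=u\sqrt t$, the substitution $t'=te^\tau$ gives $h(t,z)=\int_0^\infty\kappa(s+\tau)p_\tau(u)\dd\tau$. If $t\ge t_0$, then $|\kappa(s+\tau)-\kappa(s)|\le2\tau/N^2$. So Lemma \ref{LOU} gives, uniformly in $t\in[t_0,T]$ and $u\ne q$,
\begin{equation}\label{hz}
\sqrt t\,h_z(t,u\sqrt t)=\kappa(s)\gamma(u)+O(N^{-2}).
\end{equation}
For $t<t_0$ the function $h(t,\cdot)$ is a Gaussian average of $h(t_0,\cdot)$. Writing $\bar t=t\vee t_0$, we conclude that $h(t,\cdot)$ is Lipschitz for all $t\in[0,T]$, with
\begin{equation}\label{hzb}
|h_z(t,z)|\le\frac C{N\sqrt{\bar t}}\le CN^{-3}.
\end{equation}

We also need a lower bound for $h$. If $|z|\le N\sqrt{\bar t}$ and $t'\ge N^4\bar t$, then, uniformly,
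\[
\frac{\omega(t')}{\sqrt{t'-t}}\,\varphi\Big(\frac{b_{t'}-z}{\sqrt{t'-t}}\Big)=(1+o(1))\frac{\kappa(\ln t')}{t'} .
\]
Integrating over $N^4\bar t\le t'\le T$, we get
\begin{equation}\label{hlow}
h(t,z)\ge(1-o(1))\Big(1-\frac{\ln\bar t}N\Big)^2
\qquad\text{if }\ |z|\le N\sqrt{\bar t}\ \text{ and }\ \ln\bar t\le N-N^{1/4}.
\end{equation}

\emph{Step 3. It\^o's formula.}
Let $\delta=N^{-3/2}$ and consider $H(t,S_t)-\delta S_t$, averaged over $\vartheta$. This averaging convolves $H$ in $z$ with a smooth density. The result is smooth in $z$ and piecewise $C^1$ in $t$, so It\^o's formula applies. Since
\[
\mathrm dS_t=(\theta_t+\eta_t)'\dd W_t-\big(\tfrac12|\eta_t|^2+v_t\big)\dd t,
\]
the drift is the average over $\vartheta$ of
\[
-\omega\1_{\{S_t<b_t\}}+(h+\delta)\big(\tfrac12|\eta|^2+v\big)-h_z\big(\theta'\eta+\tfrac12|\eta|^2\big).
\]
By \eqref{hzb}, $h_z=o(\delta)$. Minimizing over $\eta$ and $v\ge0$ shows that this expression is at least $-\omega\1_{\{S_t<b_t\}}-\Psi(t,S_t)$, where
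\[
\Psi=\frac{h_z^2}{2(h+\delta-h_z)}=(1+o(1))\frac{h_z^2}{2(h+\delta)} .
\]
The functions $H$, $\omega$ and $\Psi$ are bounded, and $\sup_{t\le T}|S_t|$ is integrable. We may therefore localize, take expectations and pass to the limit. Using \eqref{constr} and $\E(S_T-S_0)\ge-\ln(1+N^2)$, we obtain
\[
\E H(0,S_0)-H(0,0)\le\delta\ln(1+N^2)+\E\int_0^T\Psi(t,S_t)\dd t .
\]
We have $S_0\le-g+2N^{-2}$, and $h(0,\cdot)\ge1-o(1)$ on $[-1,0]$ by \eqref{hlow}. Hence
\begin{equation}\label{gb}
(1-o(1))\,g\le\E\int_0^T\Psi(t,S_t)\dd t+o(1/N).
\end{equation}

\emph{Step 4. Estimating the integral.}
Three parts of the integral are $o(1/N)$.
\begin{itemize}
\item The times with $\ln t>N-N^{1/4}$. Here $t\,h_z^2\le CN^{-7/2}$ by \eqref{hz}. The contribution is at most $CN^{1/4}N^{-7/2}/\delta=CN^{-7/4}$.
\item The events $\{|S_t|>N\sqrt{\bar t}\}$. Since $\E S_t^2\le C\bar t$, they have probability at most $CN^{-2}$. By \eqref{hzb} they contribute at most $CN^{-4}\delta^{-1}\int_0^T\mathrm dt/\bar t\le CN^{-3/2}$.
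\item The times $t<t_0$, outside these events. By \eqref{hzb} and \eqref{hlow} they contribute $O(N^{-2})$.
\end{itemize}
On the remaining part $N^{-2}=o(\kappa(s))$, where $s=\ln t$. By \eqref{hz} and \eqref{hlow}, its contribution is at most
\[
(1+o(1))\int_{\ln t_0}^{N-N^{1/4}}\frac{\kappa^2(s)}{2(1-s/N)^2}\Big(\E\gamma^2\big(e^{-s/2}S_{e^s}\big)+o(1)\Big)\dd s .
\]
The fraction equals $2/N^2$. Uniformly for $t\ge t_0$ we have $(S_t-B_t)/\sqrt t\to0$ in $L^2$. Since $\gamma$ is bounded and has one discontinuity, the expectation tends uniformly to $\int\gamma^2\varphi=\Lambda_\alpha/2$. The contribution is thus at most $(\Lambda_\alpha+o(1))/N$, and \eqref{gb} gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T3}]
Fix $\varepsilon>0$ and a smooth function $\psi$ with compact support such that $a:=\int\psi\gamma\varphi>0$. Put $c=\int\psi^2\varphi$. Let $F$ be the primitive of $\psi$ with $\int F\varphi=0$. Integration by parts in \eqref{gamma} gives $a=2F(q)$. Constants below may depend on $\varepsilon$, $\psi$ and $q$.

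\emph{Step 1. The control.}
Let $s_0=-2\ln N$ and
\[
\lambda(s)=\frac{2a}{c\,((1+\varepsilon)N-s)}\quad(s_0\le s\le N),\qquad
g=a\lambda(0)=\frac{2a^2}{c(1+\varepsilon)N}.
\]
Then $\lambda=O(N^{-1})$, $\lambda'=O(N^{-2})$ and $a\lambda'=c\lambda^2/2$. Hence
\begin{equation}\label{ric}
a\lambda(s)-\frac c2\int_{s_0}^s\lambda^2(\tau)\dd\tau=a\lambda(s_0)=g+O(N^{-2}\ln N).
\end{equation}
Take $v=0$. Let $y_t=\theta_t\big(1+t^{-1/2}\lambda(\ln t)\psi(B_t/\sqrt t)\big)$ for $e^{s_0}\le t\le T$, and $y_t=\theta_t$ otherwise.

Fix $t=e^s\in[1,T]$. By \eqref{M},
\begin{equation}\label{second}
\E(\ln M_t^\nu)^2\le C(s-s_0)N^{-2}.
\end{equation}
It\^o's formula for $\lambda F(Y)$ removes the stochastic integral from \eqref{M}:
\begin{equation}\label{path}
\ln M_t^\nu=\lambda(s)F(Y_s)-\lambda(s_0)F(Y_{s_0})
-\int_{s_0}^s\Big(\lambda'(\tau)F+\lambda(\tau)\cL F+\tfrac12\lambda^2(\tau)\psi^2\Big)(Y_\tau)\dd\tau .
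\end{equation}

\emph{Step 2. Conditioning on $Y_s$.}
For $\tau\le s$ write $Y_\tau=Y_\tau^0+e^{-(s-\tau)/2}Y_s$. The Gaussian process $Y^0$ is independent of $Y_s$. The functions $F$, $\cL F$ and $\psi^2$ are Lipschitz. So \eqref{path} shows that $\ln M_t^\nu=\Xi(Y_s)$, where $\Xi$ is a random function, independent of $Y_s$, with Lipschitz constant at most $C/N$. Together with \eqref{second} this gives
\begin{equation}\label{second2}
\E\,\Xi^2(q)\le C(s-s_0)N^{-2}.
\end{equation}

The variable $Y^0_\tau+e^{-(s-\tau)/2}q$ has law $P_{s-\tau}(q,\cdot)$. For Lipschitz $G$ we have $|P_\tau G(q)-\int G\varphi|\le C_Ge^{-\tau/2}$. Both $F$ and $\cL F$ have Gaussian mean zero, and
\[
\int_0^{s-s_0}P_\tau\cL F(q)\dd\tau=P_{s-s_0}F(q)-F(q)=-F(q)+O(N^{-1}).
\]
Using also $|\lambda(\tau)-\lambda(s)|\le C(s-\tau)N^{-2}$, we obtain from \eqref{path} and \eqref{ric}
\begin{equation}\label{mean}
\E\,\Xi(q)=2\lambda(s)F(q)-\frac c2\int_{s_0}^s\lambda^2(\tau)\dd\tau+O(N^{-2})=g+O(N^{-2}\ln N).
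\end{equation}

\emph{Step 3. The quantile.}
Put $g'=g-N^{-3/2}$ and $\Delta=g'-\Xi(q)$. For large $N$ the function $u\mapsto\sqrt t(u-q)+\Xi(u)$ is strictly increasing. It takes the value $g'$ at a point $u^*$ with
\[
u^*-q=\frac\Delta{\sqrt t+O(1/N)} .
\]
By \eqref{XQ}, independence and Taylor's formula,
\[
\P\big(X_t^\nu\le e^{g'}Q_t^*(\alpha)\big)=\E\,\Phi(u^*)
=\alpha+\frac{\varphi(q)\,\E\Delta}{\sqrt t}+O\Big(\frac{\E|\Delta|}{Nt}+\frac{\E\Delta^2}t\Big).
\]
Since $(s-s_0)/\sqrt t\le C\ln N$, \eqref{second2} and \eqref{mean} show that the right side equals
\[
\alpha+t^{-1/2}\Big(-\varphi(q)N^{-3/2}+O(N^{-2}\ln N)\Big),
\]
uniformly in $t\in[1,T]$. For large $N$ this is less than $\alpha$, and so $\Gamma_\alpha(T)\ge g'$. Therefore
\[
\liminf_{T\to\infty}\Gamma_\alpha(T)\ln T\ge\frac{2a^2}{c(1+\varepsilon)} .
\]
Finally let $\varepsilon\to0$ and $\psi\to\gamma$ in $L^2(\varphi)$. Then $a$ and $c$ both tend to $\Lambda_\alpha/2$.
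\end{proof}

\appendix
\section{Appendix}

\subsection{Results for Section \ref{S2}}\label{A1}

\begin{proof}[Proof of Lemma \ref{Lcap}]
(i) If $w$ is admissible for $\sum f_j$, then its restriction to $\{f_j>0\}$ is admissible for $f_j$. Since $k\ge1$, we have $|w|\le Uw(s)$ at the first point $s$ of the support. The other assertions are immediate.

(ii) If $E$ is thin, the tail capacities tend to zero by (i). Suppose that the series diverges. Then it diverges along the even or along the odd $n$. Beyond any $T$ we can thus choose finitely many blocks $E\cap(2^n,2^{n+1}]$ of this parity, and admissible measures for them, whose sum $w$ has mass in $[1,2]$. If $s<t$ lie in different chosen blocks, then $t\ge2s$ and $k(s,t)\le\sqrt2$. So $Uw\le1+2\sqrt2<4$ on the support of $w$, and $\capa(E\cap[T,\infty))\ge1/4$.

(iii) Suppose that a set $E'$ contains $n\ge1$ points of $(0,T]$ with gaps at least $l$. Equal weights on these points give
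\begin{equation}\label{sep}
\capa(E')\ge\frac n{\sqrt{1+T}\,\big(1+2\sqrt{n/l}\,\big)} .
\end{equation}
Apply this with $l=1$ to a maximal $1$-separated subset of $E\cap[T_0,T]$. It has at most $9(1+T)\capa^2(E\cap[T_0,\infty))$ points, and the intervals of length two centred at these points cover $E\cap[T_0,T]$. The claim follows from (ii).

(iv) For $p>2$ we have $\sum_n\capa(\{n^p\})<\infty$. For $p\le2$, the number of points in $(T/2,T]$ is of order $T^{1/p}$, and their gaps are of order $T^{1-1/p}$. The bound \eqref{sep} then stays away from zero.
\end{proof}

\subsection{Results for Section \ref{S33}}\label{A2}

\begin{proof}[Proof of Lemma \ref{LOU}]
Put $z_1=(q-\rho u)/\sqrt{1-\rho^2}$ and $z_2=(u-\rho q)/\sqrt{1-\rho^2}$. Then
\[
p_\tau'(u)=\frac{\rho\,z_1\varphi(z_1)}{(1-\rho^2)\varphi(q)} .
\]
So $\sup_u|p_\tau'(u)|\le C\rho/(1-\rho^2)$, which gives the first assertion. For $u\ne q$, the factor $\varphi(z_1)$ decays faster than any power of $\tau$ as $\tau\to0$, locally uniformly in $u$. This gives the convergence of the second integral.

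Next, $z_1^2+u^2=z_2^2+q^2$ and $\partial_\tau z_2=\rho z_1/(2(1-\rho^2))$. Hence
\[
p_\tau'(u)=\frac2{\varphi(u)}\,\partial_\tau\Phi(z_2).
\]
Finally, $\Phi(z_2)$ tends to $\1_{\{u>q\}}$ as $\tau\to0$ and to $\Phi(u)$ as $\tau\to\infty$.
\end{proof}

To compute $\Lambda_{1/2}$, we use polar coordinates for a pair of independent normal variables. For $u>0$ they give the known formula
\[
(1-\Phi(u))^2=\frac1\pi\int_0^{\pi/4}e^{-u^2/(2\sin^2\beta)}\dd\beta .
\]
Since $\sqrt{2\pi}\int_0^\infty e^{-u^2\cot^2(\beta)/2}\dd u=\pi\tan\beta$, we obtain
\[
\Lambda_{1/2}=16\int_0^\infty\frac{(1-\Phi(u))^2}{\varphi(u)}\dd u=16\int_0^{\pi/4}\tan\beta\dd\beta=8\ln2 .
\]

\subsection{Results for Section \ref{S34}}\label{A3}

\begin{proof}[Proof of Proposition \ref{PL}]
(a) A deterministic shift changes only $a_t$, so we may omit it. We use Stone's local limit theorem \cite{St}: if $\Sigma_n$ is a sum of $n$ i.i.d.\ non-lattice variables with mean $a$ and finite variance $\varsigma^2$, then for every $\delta>0$
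\[
\sup_z\Big|\varsigma\sqrt n\,\P(z<\Sigma_n\le z+\delta)-\delta\,\varphi\Big(\frac{z-na}{\varsigma\sqrt n}\Big)\Big|\to0 .
\]
Let $n=\lfloor t-s\rfloor$. Then $Z_t=Z_{t-n}+\Sigma_n$, where $\Sigma_n$ is independent of $\cF_{t-n}\supset\cF_s$. The theorem gives $\sup_z\P(z\le\Sigma_n\le z+1)\le C(1+n)^{-1/2}$, and (L1) follows. For fixed $s$ the variables $Z_{t-n}$ are tight, because $s\le t-n<s+1$. Conditioning on $\cF_{t-n}$ and using the uniform continuity of $\varphi$ gives (L2) with $a_t=at$.

(b) Given $\cF_s$ and the whole path of the chain, $Z_t$ is normal. Its mean is $Z_s+\int_s^t(r_u+|\theta_u|^2/2)\dd u$, and its variance is $\int_s^t|\theta_u|^2\dd u\ge c(t-s)$. This gives (L1).

Now fix $A\in\cF_s$ with $\P(A)>0$, and use the central limit theorem and the ergodic theorem for finite chains. Under $\P(\cdot\mid A)$ the mean, centred by $at$ and divided by $\sqrt t$, converges in law to a centred normal variable with variance $\varsigma_1^2\ge0$. The variance divided by $t$ converges to $\varsigma_2^2>0$. The constants $a,\varsigma_1,\varsigma_2$ do not depend on $s$ or $A$. Normal densities with variance bounded below are bounded and Lipschitz in their parameters, uniformly in the argument. So the conditional density of $(Z_t-at)/\sqrt t$ converges uniformly to the centred normal density with variance $\varsigma_1^2+\varsigma_2^2$. This gives (L2).
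\end{proof}

\begin{proof}[Proof of Proposition \ref{Pcoin}]
Let $p=3/5$ and let $\Sigma_n$ be the number of wins. The Kelly wealth is $X_n^*=(6/5)^{\Sigma_n}(4/5)^{n-\Sigma_n}$. The Edgeworth expansion for lattice laws \cite[Section XVI.4]{Fe} gives, for integers $l$ with $l-np$ bounded,
\[
\P(\Sigma_n\le l)=\frac12+\frac{l-np+(2-p)/3}{\sqrt{2\pi np(1-p)}}+o(n^{-1/2}).
\]
The numerator equals $(15l-9n+7)/15$, whose modulus is at least $1/15$. So the median $l_n$ of $\Sigma_n$ satisfies $\P(\Sigma_n<l_n)\le1/2-c/\sqrt n$ for some $c>0$ and all large $n$.

Let $A$ be the event that the first $j$ bets are lost. Let $M$ be the martingale with terminal value $1/2$ on $A$ and $1+\varepsilon$ off $A$, where $\varepsilon>0$ is determined by $M_0=1$. For large $j$ we have $\varepsilon\le1/8$. The process $1/X^*$ is the density process of the fair coin. So $X=MX^*$ is a positive martingale for the fair coin, and hence the wealth of a strategy.

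For $n\ge2j$, the event $\{X_n<(1+\varepsilon)Q_n^*(1/2)\}$ is contained in
\[
\{\Sigma_n<l_n\}\cup\big(A\cap\{l_n\le\Sigma_n\le l_n+1\}\big).
\]
For large $n$ its probability is at most $1/2-c/\sqrt n+C\,\P(A)/\sqrt n$, with $C$ independent of $j$. This is less than $1/2$ if $j$ is chosen large enough.
\end{proof}

\end{document}
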